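# GRAM MATRICES OF CONDITION NUMBER ONE AND POSITIVE CUBATURE ON THE SPHERE WITH $(1/3+o(1))n^2$ NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram matrix of an orthonormal basis of the polynomials of degree at most $t$ on the sphere $\mathbb S^2$ depends on a set of points and nonnegative weights. We prove that, for every $\varepsilon>0$ and all sufficiently large $t$, its condition number can be made exactly one with at most $(4/3+\varepsilon)(t+1)^2$ points. To do so, we construct cubature rules of degree $n$ with positive weights and at most $(1/3+o(1))n^2$ nodes, the number predicted by counting parameters. The result holds for surface measure and for every continuous doubling density that is positive almost everywhere. For a residual set of positive continuous densities, the constants $4/3$ and $1/3$ are optimal. For surface measure we prove the upper bound only, which is the existence half of McLaren's efficiency conjecture. We also obtain positive rules of degree $n$ with at most $(1/6+o(1))n^2$ nodes on the disk and on the triangle.

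**Key words:** Condition number, Gram matrix, least squares, positive cubature, spherical harmonics, hexagonal lattice, Hermite interpolation.

## 1. Introduction

For a nonzero symmetric positive semidefinite matrix $A$, let $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$, with $\kappa(A)=\infty$ when $A$ is singular. Let $\mathbb P_t$ be the space of real polynomials of degree at most $t$ on the unit sphere $\mathbb S^2\subset\mathbb R^3$. Its dimension is $(t+1)^2$. We write $\sigma$ for surface measure, $d(z,y)$ for geodesic distance and $B(z,s)$ for the cap with center $z$ and radius $s$.

A density $\rho\ge0$ on $\mathbb S^2$ is called *admissible* if it is continuous and positive almost everywhere, and the measure $d\nu=\rho\,d\sigma$ is doubling:

$$\nu(B(z,2s))\le C_\nu\,\nu(B(z,s)),\qquad z\in\mathbb S^2,\ s>0.$$

Every positive continuous function is admissible, in particular $\rho=1$.

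Let $Y(z)$ be the column vector formed by a basis of $\mathbb P_t$ that is orthonormal in $L^2(\nu)$. Points $Z=(z_1,\dots,z_N)$ and weights $w=(w_1,\dots,w_N)$ define the Gram matrix of weighted least squares approximation,

$$G_t(Z,w)=\sum_{j=1}^N w_jY(z_j)Y(z_j)^T .$$

Chen, Womersley and Ye [4] studied the minimization of the condition number of Gram matrices over points and weights, and gave a smoothing method that finds Clarke stationary points. On the sphere, with both points and weights free, the problem is

$$\begin{aligned}&\text{minimize}&&\kappa(G_t(Z,w))\\ &\text{subject to}&&Z\in(\mathbb S^2)^N,\quad w\ge0,\quad w\ne0.\end{aligned}\tag{1.1}$$

We ask how large $N$ must be for the optimal value of (1.1) to equal one.

Products of two elements of $\mathbb P_t$ span $\mathbb P_{2t}$. Hence $\kappa(G_t(Z,w))=1$ if and only if, after the weights are rescaled,

$$\sum_{j=1}^Nw_jf(z_j)=\int_{\mathbb S^2}f\,d\nu,\qquad f\in\mathbb P_n,\tag{1.2}$$

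holds with $n=2t$. Let $N_\rho(n)$ be the least number of nodes in a rule (1.2) with positive weights.

System (1.2) has $(n+1)^2$ equations in $3N$ unknowns. In 1963, McLaren [9] introduced the efficiency $(n+1)^2/(3N)$ of a rule for $\rho=1$. The conjecture that the best efficiency tends to one goes back to that paper. Rules with efficiency close to one have been computed for many degrees [1, 7], and there are similar computations on the triangle [14]. However, counting parameters does not show that the system has a real solution with positive weights. To our knowledge, the best asymptotic upper bound proved so far is $N_1(n)\le(1/2+o(1))n^2$, given by the Gauss product rules [12].

For equal weights, Bondarenko, Radchenko and Viazovska [3] proved that $O(n^2)$ nodes suffice, and Xu and Xu [15] obtained the constant $4/(\pi\sqrt3)\approx0.735$. In the opposite direction, Huang [6] deduced from the results of Ortega-Cerdà [10] and Wan [13] that the condition number cannot stay bounded when $\rho=1$ and $N/(t+1)^2\to1$. On the square, Huang also found an analytic perturbation of the Chebyshev weight for which condition number one requires an asymptotic oversampling ratio of at least $4/3$.

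In this paper we prove that

$$N_\rho(n)\le\Big(\frac13+o(1)\Big)n^2\qquad\text{for every admissible }\rho.\tag{1.3}$$

For a residual set of positive continuous densities, the reverse inequality holds as well. For these densities, $4/3$ is therefore the exact asymptotic oversampling ratio at which the optimal value of (1.1) becomes one. We do not prove the reverse inequality for $\rho=1$, and we give no rate for the term $o(1)$.

The main difficulty is already present in the plane. The hexagonal lattice gives an exact rule with fewer nodes than the parameter count predicts. Its Jacobian is not onto, so moving its nodes and weights cannot correct a general small error, such as that caused by curvature. We add nodes that make the Jacobian onto, and almost every added node raises the rank by three. They lie on lines in three directions. On each line, a single sign alternation yields both positive weights and the required gain in rank.

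The link between the Jacobian and double zeros is Terracini's lemma. Removing one line at a time follows the Horace method used in the Alexander–Hirschowitz theorem [2], which concerns generic complex data and gives no information on reality or positivity. Hexagonal lattice rules are classical; see [8]. Local Paley–Wiener limits are used systematically in [6], and topological arguments based on sampling inequalities are used in [3, 15]. The new ingredient here is the construction in section 2.

Section 2 constructs rules with surjective Jacobian on a flat torus. Section 3 transfers them to the sphere and proves (1.3), also with a prescribed finite symmetry group. Section 4 gives the consequences for (1.1), for the disk and for the triangle.

A *positive rule* is a functional $Q(f)=\sum_jw_jf(x_j)$ with finitely many nodes and all $w_j>0$. A function has a *double zero* at $x$ if it and its gradient vanish there. The *spectrum* of a function on $\mathbb R^2$ is the support of its Fourier transform, normalized so that $e^{i\xi\cdot x}$ has spectrum $\{\xi\}$. An *exponential sum* is a finite linear combination of such exponentials.

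## 2. Regular rules on a torus

The construction has three parts. Subsection 2.1 shows how to combine several rules, subsection 2.2 treats the hexagonal lattice, and subsection 2.3 adds the remaining nodes.

### 2.1. Combining rules

**DEFINITION 2.1.** *Let $E$ be a finite dimensional space of smooth real functions on a flat torus. A positive rule is regular for $E$ if no nonzero $f\in E$ has a double zero at every node.*

Regard a rule as an element $F(y)\in E^*$, where the vector $y$ lists its nodes and weights. Since the weights are nonzero, the range of $DF(y)$ is spanned by the evaluations of $f$ and $\nabla f$ at the nodes. Thus the rule is regular if and only if $DF(y)$ is onto. Regularity persists under small changes of the nodes.

**PROPOSITION 2.2.** *Let $E_0$ be such a space, let $I\in E_0^*$, and let $Q_0,\dots,Q_m$ be positive rules. Define*

$$E_{r+1}=\{f\in E_r:\ f\text{ has a double zero at every node of }Q_r\}.$$

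*Suppose that $Q_0=I$ on $E_0$, that $Q_r=0$ on $E_r$ for $1\le r\le m$, and that $E_{m+1}=\{0\}$. Then there is a positive rule which equals $I$ on $E_0$, is regular for $E_0$, and has no more nodes than $Q_0,\dots,Q_m$ have in total.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Apply the induction hypothesis to $E_1$, the zero functional and $Q_1,\dots,Q_m$. It gives a positive rule $Q'$ that vanishes on $E_1$ and is regular for $E_1$.

Write $Q_0=F_0(y_0)$ and $Q'=F_1(y_1)$ in $E_0^*$. The range of $DF_0(y_0)$ is the annihilator of $E_1$. Hence $DF_0(y_0)a_0+F_1(y_1)=0$ for some $a_0$. Consider the smooth map

$$\Psi(\tau,a,y)=\int_0^1DF_0(y_0+s\tau a)\,a\,ds+F_1(y).$$

It vanishes at $(0,a_0,y_1)$. Its derivative there with respect to $(a,y)$ is onto, because a function annihilated by the range lies in $E_1$ and has double zeros at the nodes of $Q'$.

By the implicit function theorem, for small $\tau>0$ there is $(a,y)$ near $(a_0,y_1)$ with $\Psi(\tau,a,y)=0$. Multiplying by $\tau$ gives

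$$F_0(y_0+\tau a)+\tau F_1(y)=I .$$

For small $\tau$, the left side is a positive rule. Its nodes are close to those of $Q_0+Q'$, so it is regular. $\square$

### 2.2. The hexagonal lattice

Let $k_1,k_2,k_3\in\mathbb R^2$ be unit vectors with $k_1+k_2+k_3=0$. With indices taken modulo 3, put

$$p_i=\tfrac12(k_{i+1}-k_{i+2}),\qquad s_i(x)=\sin(k_i\cdot x/2).$$

Then $p_i\perp k_i$, $|p_i|=\sqrt3/2$, $p_1+p_2+p_3=0$, and

$$2s_{i+1}s_{i+2}=\cos(p_i\cdot x)-\cos(k_i\cdot x/2).\tag{2.1}$$

Define the lattices

$$\Gamma=\mathbb Zk_1+\mathbb Zk_2,\qquad \Lambda=\{x:\ k_i\cdot x\in2\pi\mathbb Z,\ i=1,2,3\}.$$

Fix an integer $M\ge3$. The torus $\mathbb T=\mathbb R^2/M\Lambda$ has area $8\pi^2M^2/\sqrt3$. Let $\mathcal T_M$ be the space of real exponential sums with spectrum in $\{\xi\in M^{-1}\Gamma:|\xi|<1\}$. Its dimension is $(2\pi/\sqrt3)M^2+O(M)$.

The origin is the only point of $\Gamma$ in the open unit disk. Hence the rule $Q_0$ with the $M^2$ nodes $\Lambda/M\Lambda$ and equal weights $8\pi^2/\sqrt3$ integrates $\mathcal T_M$ exactly over $\mathbb T$.

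For $\alpha\ge1$, define the lenses

$$\Omega_i(\alpha)=\{\xi:\ |\xi+\alpha p_i|<1,\ |\xi-\alpha p_i|<1\}.$$

They are convex and symmetric about the origin, and they are empty when $\alpha\ge2/\sqrt3$.

**PROPOSITION 2.3.** *If $f\in\mathcal T_M$ has a double zero at every point of $\Lambda$, then*

$$f=s_2s_3g_1+s_3s_1g_2+s_1s_2g_3,$$

*where $g_i$ is a real exponential sum with spectrum in $\Omega_i(1)$, and each of the three terms is $M\Lambda$-periodic.*

*Proof.* Different cosets of $\Gamma$ give different characters of $\Lambda$. Therefore the Fourier coefficients in each coset satisfy

$$\sum\hat f(\xi)=0,\qquad\sum\hat f(\xi)\,\xi=0.\tag{2.2}$$

Two points of one coset in the open unit disk are at distance $1$ or $\sqrt3$. If the distance $\sqrt3$ does not occur, the points are affinely independent and their coefficients vanish.

Otherwise, two of the points are $c\pm p_i$ for some $i$ and some $c\in\Omega_i(1)$. The other points of the coset at distance less than 2 from both are $c\pm k_i/2$ and $c\pm3k_i/2$. Each of the last two forms with $c\pm p_i$ an equilateral triangle of circumradius one, which does not fit in an open unit disk.

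So only the four vertices $c\pm p_i$, $c\pm k_i/2$ of a rhombus can occur. By (2.2) and (2.1), this coset contributes a multiple of $e^{ic\cdot x}s_{i+1}s_{i+2}$. Sum over the cosets and take real parts. $\square$

**LEMMA 2.4.** *Let $1\le\alpha<2/\sqrt3$ and $h(\alpha)=\sqrt{1-3\alpha^2/4}$. Then $2h(\alpha)\le2-\alpha$, and every $\xi\in\Omega_i(\alpha)$ satisfies*

$$|\xi\cdot k_i|<h(\alpha),\qquad|\xi\cdot k_j|<h(\alpha)/2\quad(j\ne i).$$

*Proof.* After squaring, the first inequality becomes $\alpha\le\alpha^2$.

Put $h=h(\alpha)$ and $P=\sqrt3\alpha/2$, so that $h^2+P^2=1$ and $P\ge\sqrt3h$. Write $\xi=ak_i+bp_i/|p_i|$. Then $a^2+(|b|+P)^2<1$, and the Cauchy–Schwarz inequality gives $h|a|+P(|b|+P)<1$. Hence $h|a|+P|b|<h^2$, and so $|a|+\sqrt3|b|<h$. Finally, $\xi\cdot k_i=a$ and $|\xi\cdot k_j|\le(|a|+\sqrt3|b|)/2$. $\square$

**LEMMA 2.5.** *Let $\ell(x)=\sin(a\cdot x-c)$ with $a\neq0$. If an exponential sum $g$ vanishes wherever $\ell$ does, then $g/\ell$ is an exponential sum. For every $\xi$ in its spectrum, both points $\xi\pm a$ lie in the convex hull of the spectrum of $g$.*

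*Proof.* Write $g=\sum_je^{i\xi_j\cdot x}P_j(e^{2i(a\cdot x-c)})$, where the $P_j$ are polynomials with $P_j(0)\ne0$ and the $\xi_j$ are distinct modulo $2a\mathbb Z$. The functions $e^{i\xi_j\cdot x}$ are linearly independent on the zero set of $\ell$, which is a coset of the group $\{x:a\cdot x\in\pi\mathbb Z\}$. Thus $P_j(1)=0$ for all $j$. Dividing each $P_j(\zeta)$ by $\zeta-1$ gives both assertions. $\square$

### 2.3. Nodes on closed lines

A *system of order $r\ge0$* is a triple $u=(u_1,u_2,u_3)$ of functions

$$u_i(x)=\prod_{q=1}^r\sin(p_i\cdot x/M-c_{iq}),\qquad c_{iq}\in\mathbb R .$$

For such a system, put $\alpha_r=1+3r/M$ and

$$b_1=s_2s_3\,u_1^2u_2u_3,\qquad b_2=s_3s_1\,u_1u_2^2u_3,\qquad b_3=s_1s_2\,u_1u_2u_3^2 .$$

Let $W(u)$ be the space of all functions

$$f=b_1g_1+b_2g_2+b_3g_3,\tag{2.3}$$

where $g_i$ is a real exponential sum with spectrum in $\Omega_i(\alpha_r)$ and each $b_ig_i$ is $M\Lambda$-periodic. A translation in $M\Lambda$ multiplies $b_i$ by $\pm1$, and therefore multiplies $g_i$ by the same sign.

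The functions in Proposition 2.3 belong to $W(1,1,1)$. The next proposition is the main step of the paper.

**PROPOSITION 2.6.** *Let $u$ be a system of order $r$ with $\alpha_r<2/\sqrt3$, and let $m=\lceil2Mh(\alpha_r)\rceil$. There are a positive rule $Q$ on $\mathbb T$ with at most $6m$ nodes and a system $u'$ of order $r+1$ such that*

*(i) $Q=0$ on $W(u)$;*

*(ii) if $f\in W(u)$ has a double zero at every node of $Q$, then $f\in W(u')$.*

*Proof.* We construct $2m$ nodes on a line parallel to $k_1$. The other two lines are obtained by permuting the indices cyclically.

*Step 1: the line.* For $c\in\mathbb R$, let

$$\ell_1(x)=\sin(p_1\cdot x/M-c),\qquad x(\theta)=\tfrac43Mc\,p_1+2M\theta\,k_1 .$$

Since $p_1\cdot\Lambda=\pi\mathbb Z$, the zero set of $\ell_1$ consists of the line $x(\theta)$ and its translates by $M\Lambda$. On this line $s_1=\sin M\theta$, which has simple zeros at the $2M$ *candidate points* $x(\pi j/M)$, $0\le j<2M$. At each candidate point, $b_1$ is a nonzero analytic function of $c$. Fix $c$ so that $b_1$ vanishes at none of them.

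Increasing $\theta$ by $2\pi$ is the translation by $4\pi Mk_1\in M\Lambda$. It fixes $s_1$ and $u_1$, multiplies $s_2$ and $s_3$ by $(-1)^M$, and multiplies $u_2$ and $u_3$ by $(-1)^r$. So in (2.3) it fixes $g_1$, and it multiplies $g_2$ and $g_3$ by a common sign. By Lemma 2.4, the restrictions to the line of the five functions

$$g_1,\qquad p_1\cdot\nabla g_1,\qquad g_2g_3,\qquad g_2^2,\qquad g_3^2\tag{2.4}$$

are therefore trigonometric polynomials in $\theta$ of degree less than $m$.

*Step 2: the nodes and weights.* By (2.1), the sign of $s_2s_3$ at the $j$th candidate point is $(-1)^{j+1}$. On the line, each of the $2r$ factors of $u_2u_3$ has the form $\sin(c'\pm3\theta/2)$, and so has three zeros in $[0,2\pi)$. Hence the cyclic sequence of values of $b_1$ at the candidate points has at least $2M-6r$ sign changes.

Lemma 2.4 gives $2Mh(\alpha_r)\le M-3r$, so $2m\le2M-6r$. We can therefore select candidate points $x_j=x(\theta_j)$, with $0\le\theta_1<\dots<\theta_{2m}<2\pi$, at which $b_1$ alternates in sign. The numbers

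$$\gamma_j=\prod_{l\ne j}\Big(\sin\frac{\theta_j-\theta_l}2\Big)^{-1}$$

also alternate in sign. They satisfy $\sum_j\gamma_jT(\theta_j)=0$ for every trigonometric polynomial $T$ of degree less than $m$. Indeed, up to a constant factor, this sum is the divided difference at the $2m$ points $e^{i\theta_j}$ of $e^{i(m-1)\theta}T(\theta)$, a polynomial in $e^{i\theta}$ of degree at most $2m-2$.

With one common choice of sign, all the weights $w_j=\pm\gamma_j/b_1(x_j)$ are positive, and

$$\sum_{j=1}^{2m}w_jb_1(x_j)\,T(\theta_j)=0\qquad\text{whenever }\deg T<m.\tag{2.5}$$

Since $s_1$ divides $b_2$ and $b_3$, we have $f=b_1g_1$ on the set $\{s_1=0\}$. Applying (2.5) to $g_1$ gives $\sum_jw_jf(x_j)=0$ for all $f\in W(u)$. Let $Q$ be the sum of the rules on the three lines. Then (i) holds.

*Step 3: double zeros.* Suppose that $f$ in (2.3) has a double zero at each $x_j$. The set $\{s_1=0\}$ consists of lines parallel to $p_1$, on which $f=b_1g_1$. Hence $g_1$ and $p_1\cdot\nabla g_1$ vanish at all $2m$ nodes. By (2.4), they vanish on the whole line $x(\theta)$.

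On that line we are left with

$$f=s_1u_1u_2u_3\,(s_3u_2g_2+s_2u_3g_3).$$

At each node, $s_1$ has a simple zero and $u_1u_2u_3\ne0$. The derivative of $f$ along the line vanishes there, so $s_3u_2g_2=-s_2u_3g_3$. Consequently,

$$b_1g_2g_3=-(u_1s_3u_2g_2)^2=-(u_1s_2u_3g_3)^2\qquad\text{at each }x_j .$$

Now apply (2.5) to $g_2g_3$. All terms are nonpositive and their sum is zero, so $g_2(x_j)=g_3(x_j)=0$ for every $j$. By (2.4), the functions $g_2^2$ and $g_3^2$ vanish on the whole line.

Thus $g_2$ and $g_3$ vanish on the zero set of $\ell_1$, and $g_1$ vanishes there to second order.

*Step 4: division.* Suppose that $f$ has double zeros at the nodes on all three lines. The lines have different directions, so Step 3 and repeated use of Lemma 2.5 give

$$g_i=\ell_1\ell_2\ell_3\,\ell_i\,g_i',\qquad i=1,2,3,$$

with real exponential sums $g_i'$. If $\xi$ is in the spectrum of $g_i'$, the same lemma shows that both points

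$$\xi\pm(2p_i-p_{i+1}-p_{i+2})/M=\xi\pm3p_i/M$$

lie in the convex set $\Omega_i(\alpha_r)$. Hence $\xi\in\Omega_i(\alpha_{r+1})$, and (ii) holds with $u_i'=u_i\ell_i$. $\square$

**THEOREM 2.7.** *There is a positive rule on $\mathbb T$ which integrates $\mathcal T_M$ exactly, is regular for $\mathcal T_M$, and has at most*

$$\frac{2\pi}{3\sqrt3}M^2+O(M)=\frac13\dim\mathcal T_M+O(M)$$

*nodes.*

*Proof.* Start with $E_0=\mathcal T_M$, the lattice rule $Q_0$ and the system $u^{(0)}=(1,1,1)$. As long as $\alpha_r<2/\sqrt3$, apply Proposition 2.6 to $u^{(r)}$ to obtain a rule $Q_{r+1}$ and a system $u^{(r+1)}$.

Define the spaces $E_r$ as in Proposition 2.2. Propositions 2.3 and 2.6(ii) give $E_{r+1}\subset W(u^{(r)})$. Hence $Q_{r+1}=0$ on $E_{r+1}$. When the process stops, the lenses are empty and the remaining space is zero. So Proposition 2.2 applies.

Since $h$ is monotone and $\alpha_{r+1}-\alpha_r=3/M$, the number of nodes is at most

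$$M^2+\sum_r6\lceil2Mh(\alpha_r)\rceil=M^2+4M^2\int_1^{2/\sqrt3}h(\alpha)\,d\alpha+O(M).$$

The integral equals $\pi/(6\sqrt3)-1/4$. $\square$

On the sphere we use this theorem in the following form.

**COROLLARY 2.8.** *For each $\varepsilon>0$, there are $r_0>1$ and a measure $\mu=\sum_{x\in X}w_x\delta_x$ on $\mathbb R^2$, periodic under a lattice, with $X$ locally finite and all $w_x>0$, such that*

*(i) $X$ has density at most $(1+\varepsilon)/(12\pi)$;*

*(ii) $\int F\,d\mu=\int F\,dx$ for every Schwartz function $F$ with spectrum in $\{|\xi|<r_0\}$;*

*(iii) a function of polynomial growth with spectrum in $\{|\xi|\le1\}$ and a double zero at every point of $X$ is identically zero.*

*Proof.* Let $\mu$ first be the periodic extension of the rule in Theorem 2.7. Its nodes have density at most $1/(12\pi)+O(1/M)$. Its Fourier series shows that (ii) holds with radius one.

Let $F$ have polynomial growth, spectrum in $\{|\xi|\le1-2/M\}$, and double zeros at the nodes. Choose a nonzero Schwartz function $\psi$ with spectrum in $\{|\xi|\le1/M\}$. For $|\eta|<1/M$, the $M\Lambda$-periodization of $e^{-i\eta\cdot x}F\psi$ has real and imaginary parts in $\mathcal T_M$, with double zeros at the nodes. By regularity, it vanishes.

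Thus $\widehat{F\psi}=0$ on $\eta+M^{-1}\Gamma$. These sets cover the plane, so $F\psi=0$. Since $\psi$ is analytic, $F=0$.

Finally, put $r_0=(1-2/M)^{-1}$, and divide the nodes by $r_0$ and the weights by $r_0^2$. Then (ii) and (iii) hold, and so does (i) when $M$ is large. $\square$

## 3. Positive cubature on the sphere

Throughout this section, $H$ is a finite subgroup of $O(3)$ and $\rho$ is an $H$-invariant admissible density. We denote the invariant polynomials in $\mathbb P_n$ by $\mathbb P_n^H$. For (1.3), the trivial group suffices.

We place small copies of the measure in Corollary 2.8 on the sphere, and then use property (iii) to correct the resulting error. Constants $c,C>0$ are independent of $n$, of the polynomial and of the points involved.

### 3.1. Estimates for polynomials

Fix $\beta>0$ with $2^\beta>C_\nu$. For $f\in\mathbb P_n$, put

$$\|f\|=\int|f|\,d\nu,\qquad f^*(z)=\max_{y\in\mathbb S^2}\frac{|f(y)|}{(1+nd(z,y))^\beta},\qquad\nu_n(z)=\nu(B(z,1/n)).$$

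The triangle inequality gives

$$f^*(y)\le(1+nd(z,y))^\beta f^*(z).\tag{3.1}$$

Estimates of the following kind are known; see Dai [5]. We include a short proof.

**LEMMA 3.1.** *For $f\in\mathbb P_n$ and $z\in\mathbb S^2$,*

$$n^{-1}|\nabla f(z)|+n^{-2}|\nabla^2f(z)|\le Cf^*(z),\qquad\int f^*\,d\nu\le C\|f\|.$$

*Proof.* Let $\gamma$ be a unit speed geodesic with $\gamma(0)=z$. The function $T(s)=f(\gamma(s/n))$ has frequencies in $[-1,1]$ and satisfies $|T(s)|\le(1+|s|)^\beta f^*(z)$. We have $T=T*\phi$ for a fixed Schwartz function with $\hat\phi=1$ on $[-1,1]$. Differentiating at zero proves the first estimate.

Let $y$ attain the maximum defining $f^*(z)$. By (3.1), $f^*(y)\le|f(y)|$. The first estimate then gives $|f|\ge|f(y)|/2$ on $B(y,c/n)$. Using doubling, we obtain

$$f^*(z)\le C\int\frac{|f(y')|}{\nu_n(y')(1+nd(z,y'))^\beta}\,d\nu(y').$$

Since $2^\beta>C_\nu$, summing over dyadic annuli gives $\int(1+nd(z,y'))^{-\beta}d\nu(z)\le C\nu_n(y')$. Integration in $z$ completes the proof. $\square$

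By a *chart* we mean the exponential map $\Phi:U\to\mathbb S^2$ at some point, restricted to an open disk $U\subset\mathbb R^2$ about the origin of radius at most one. It satisfies $\|D\Phi\|\le1$, and its Jacobian is uniformly close to one when $U$ is small.

Let $\mathcal B$ be the set of functions $F$ on $\mathbb R^2$ with spectrum in the closed unit disk and $|F(x)|\le(1+|x|)^\beta$.

**LEMMA 3.2.** *Let $\Phi$ be a chart. Along a sequence $n\to\infty$, suppose that $v_n\to v\in U$, $f_n\in\mathbb P_n$ and $f_n^*(\Phi(v_n))\le1$. Then a subsequence of*

$$F_n(x)=f_n(\Phi(v_n+x/n))$$

*converges in $C^1$ on compact sets to a member of $\mathcal B$.*

*Proof.* By (3.1) and Lemma 3.1, the $F_n$ are locally bounded in $C^2$. A subsequence converges locally in $C^1$ to some $F$ with $|F(x)|\le(1+|x|)^\beta$.

Fix $x$ and a unit vector $e$. Let $\gamma_n$ be the geodesic starting at $\Phi(v_n+x/n)$ with velocity $D\Phi(v_n+x/n)e$. Its speed is at most one. Hence the functions $s\mapsto f_n(\gamma_n(s/n))$ have frequencies in $[-1,1]$ and are bounded by $(1+|x|+|s|)^\beta$. They converge pointwise to $F(x+se)$, because $\gamma_n(s/n)$ is within $O(n^{-2})$ of $\Phi(v_n+(x+se)/n)$.

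It follows that $\int F(x+se)\phi(s)\,ds=0$ for every Schwartz function $\phi$ with $\hat\phi=0$ on $[-1,1]$. So the spectrum of $F$ lies in $\{|\xi\cdot e|\le1\}$ for every $e$. $\square$

### 3.2. An approximate rule

Fix $\varepsilon>0$, and take $\mu$, $X$ and $r_0$ from Corollary 2.8. Let $S$ be a closed Dirichlet fundamental domain for $H$. Divide it into finitely many closed pieces $S_a$ of total area $4\pi/|H|$. Take the pieces so small that $S_a$ lies in the image of a chart $\Phi_a$ with Jacobian $J_a\ge(1+\varepsilon)^{-1}$.

Choose continuous functions $\tilde\chi_a\ge0$, equal to one on $S_a$ and compactly supported in the image of $\Phi_a$, whose supports have total area at most $(1+\varepsilon)4\pi/|H|$. Put

$$\chi_a=|H|\,\tilde\chi_a\Big/\sum_b\sum_{g\in H}\tilde\chi_b\circ g .$$

Then $\chi_a>0$ on $S_a$, and $\sum_a\int\chi_a\varphi\,d\sigma=\int\varphi\,d\sigma$ for every continuous invariant function $\varphi$.

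The region where $\rho$ is small needs separate treatment. Let $\omega_n$ be the modulus of continuity of $\rho$ at distance $1/n$, and put

$$\tau_n=\sqrt{\omega_n}+1/n,\qquad\rho_n'=\min\{\rho,\,2(\rho-\tau_n)_+\},\qquad\rho_n''=\rho-\rho_n' .$$

The functions $\rho'_n$ and $\rho''_n$ are nonnegative and invariant. Moreover,

- $\rho_n'=0$ where $\rho\le\tau_n$, and $\rho_n'\ge\rho/3$ where $\rho\ge\frac65\tau_n$;
- $\rho_n''=0$ where $\rho\ge2\tau_n$, and $\rho_n''\ge\rho/3$ where $\rho\le\frac32\tau_n$.

For each fixed $R$, we also have

$$|\rho(z)-\rho(y)|+|\rho_n'(z)-\rho_n'(y)|=o(\tau_n)\quad\text{uniformly for }d(z,y)\le R/n.\tag{3.2}$$

Let $h_{n,a}=J_a\cdot(\chi_a\rho_n')\circ\Phi_a$, extended by zero. Omitting terms of weight zero, define

$$Q_{n,a}(f)=n^{-2}\sum_{x\in X}w_x\,h_{n,a}(x/n)\,f(\Phi_a(x/n)).$$

To handle $\rho_n''$, note that $A_n=\sigma\{\rho\le3\tau_n\}\to0$. Put $\delta_n=A_n^{1/4}+1/n$. Using the Voronoi cells of a maximal separated set, partition the sphere into cells of diameter at most $\delta_n/n$ and area at least $c\delta_n^2/n^2$. In each cell where $\rho_n''$ has positive integral, place one node with that integral as its weight. Call this rule $Q_n''$.

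For large $n$, these cells lie in $\{\rho\le3\tau_n\}$. Their number is therefore at most $CA_n^{1/2}n^2=o(n^2)$. By Corollary 2.8(i), the positive rule

$$Q_n=Q_n''+\sum_aQ_{n,a}$$

has at most

$$\Big(\frac{(1+\varepsilon)^3}{3|H|}+o(1)\Big)n^2\tag{3.3}$$

nodes. We write it as $Q_n(f)=\sum_jw_jf(z_j)$, and put $|f|_j=|f(z_j)|+n^{-1}|\nabla f(z_j)|$.

**PROPOSITION 3.3.** *There are constants $C,C_1$ and numbers $e_n\to0$ such that, for all large $n$ and all $f\in\mathbb P_n^H$,*

*(i) $\sum_jw_jf^*(z_j)\le C\|f\|$;*

*(ii) $|Q_n(f)-\int f\,d\nu|\le e_n\|f\|$;*

*(iii) $\|f\|\le C_1\sum_jw_j|f|_j$.*

*Proof.* (i) We first show that the nodes in any cap $B(z,1/n)$ have total weight at most $C\nu_n(z)$. The contribution of $Q_n''$ is at most $\nu(B(z,2/n))$. The other rules have a bounded number of nodes in the cap. Each such node satisfies $w_j\le Cn^{-2}\rho(z_j)$ and $\rho(z_j)\ge\tau_n$, so $w_j\le C\nu_n(z)$ by (3.2).

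By (3.1), $f^*(z_j)$ is at most $2^\beta$ times the $\nu$-average of $f^*$ over $B(z_j,1/n)$. Multiply by $w_j$, sum over $j$, and use doubling and Lemma 3.1.

(ii) By Lemma 3.1, $|Q_n''(f)-\int f\rho_n''\,d\sigma|\le C\delta_n\|f\|$. Since $f\rho_n'$ is invariant, it remains to estimate

$$\Delta=Q_{n,a}(f)-\int f\chi_a\rho_n'\,d\sigma$$

for each $a$. Write $\Phi=\Phi_a$ and $h=h_{n,a}$. For $y\in\mathbb R^2$, let $\lambda_y$ be the translate by $-y$ of the signed measure $\mu-dx$. Choose $\psi\in C_c^\infty(\{|x|<1\})$ with integral one, and put $\psi_R(x)=R^{-2}\psi(x/R)$. We claim that

$$e(R):=\sup_{F\in\mathcal B,\ y\in\mathbb R^2}\Big|\int F\psi_R\,d\lambda_y\Big|\longrightarrow0\qquad(R\to\infty).\tag{3.4}$$

Choose a Schwartz function $\phi$ with spectrum in $\{|\xi|<r_0-1\}$ and $\hat\phi=1$ near the origin. By Corollary 2.8(ii), $\lambda_y$ annihilates $F\cdot(\psi_R*\phi)$. The function $\psi_R-\psi_R*\phi$ has Fourier transform $\hat\psi(R\xi)(1-\hat\phi(\xi))$, so it tends to zero in the Schwartz space. The measures $|F|\,|\lambda_y|$ have uniformly polynomial growth. This proves (3.4).

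For fixed $R$, Fubini's theorem gives

$$\Delta=\int_{\mathbb R^2}\Big[\int h(v+x/n)\,f(\Phi(v+x/n))\,\psi_R(x)\,d\lambda_{nv}(x)\Big]dv .$$

The bracket vanishes unless $v$ is within $R/n$ of the support of $h$. For large $n$, these $v$ lie in a fixed compact subset of the chart domain, and $z=\Phi(v)$ satisfies $\rho(z)\ge\tau_n/2$. By (3.2), replacing $h(v+x/n)$ with $h(v)$ changes the bracket by $o(1)\rho(z)f^*(z)$, uniformly in $v$ and $f$.

Lemma 3.2 and the periodicity of $y\mapsto\lambda_y$ imply that, uniformly in these $v$ and in $f$,

$$\Big|\int f(\Phi(v+x/n))\,\psi_R(x)\,d\lambda_{nv}(x)\Big|\le(e(R)+o(1))f^*(z).$$

Indeed, a normalized sequence violating this would have a limit violating the definition of $e(R)$.

Since $h(v)\le C\rho(z)$, integration and Lemma 3.1 give $|\Delta|\le(Ce(R)+o(1))\|f\|$, with $C$ independent of $R$. Letting first $n$ and then $R$ tend to infinity proves (ii).

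(iii) We show that for each $\eta\in(0,1)$ there is an $R$ such that

$$|f(z)|\le\eta f^*(z)+\frac R{\nu_n(z)}\sum_{d(z_j,z)\le R/n}w_j|f|_j\tag{3.5}$$

for all $n\ge R$, $z\in S$ and $f\in\mathbb P_n$. Suppose not. Then, along a sequence $n\to\infty$, there are $y_n\in S$, $f_n\in\mathbb P_n$ and $R_n\to\infty$ with

$$f_n^*(y_n)=1,\qquad|f_n(y_n)|>\eta,\qquad\frac1{\nu_n(y_n)}\sum_{d(z_j,y_n)\le R_n/n}w_j|f_n|_j\to0.\tag{3.6}$$

After passing to a subsequence, one of the following cases holds for every $n$.

*Case 1: $\rho(y_n)\le\frac43\tau_n$.* By (3.2), $\rho_n''\ge\rho/3$ on $B(y_n,1/n)$ for large $n$. By Lemma 3.1, $|f_n|\ge\eta/2$ on $B(y_n,2c\eta/n)$ for a small fixed $c$. The cells meeting $B(y_n,c\eta/n)$ eventually lie in this larger cap. By doubling, their weights sum to at least a fixed multiple of $\nu_n(y_n)$. This contradicts (3.6).

*Case 2: $\rho(y_n)>\frac43\tau_n$.* We may assume that $y_n=\Phi_a(v_n)\in S_a$ for a fixed $a$, that $v_n$ converges, and that $X-nv_n$ converges to a translate $X'$ of $X$. Lemma 3.2 gives a limit $F\in\mathcal B$ with $|F(0)|\ge\eta$.

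Consider the nodes of $Q_{n,a}$ within any fixed multiple of $1/n$ from $y_n$. By (3.2) and the positivity of $\chi_a$ on $S_a$, their weights are eventually at least $c\,\nu_n(y_n)$. So (3.6) forces $F$ to have a double zero at every point of $X'$. This contradicts Corollary 2.8(iii).

This proves (3.5). Integrate it over $S$ with respect to $\nu$. For invariant $f$, doubling and Lemma 3.1 give

$$\|f\|/|H|\le C\eta\|f\|+C_R\sum_jw_j|f|_j .$$

Taking $\eta$ small proves (iii). $\square$

### 3.3. An exact rule

**THEOREM 3.4.** *Let $H$ be a finite subgroup of $O(3)$, and let $\rho$ be an $H$-invariant admissible density. As $n\to\infty$, there are positive rules with at most*

$$\Big(\frac13+o(1)\Big)\frac{n^2}{|H|}$$

*nodes which integrate every $f\in\mathbb P_n^H$ exactly with respect to $\nu$. Consequently, there are $H$-invariant positive rules, exact on all of $\mathbb P_n$, with at most $(1/3+o(1))n^2$ nodes. In particular, (1.3) holds.*

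*Proof.* We perturb $Q_n$. For $q=(a_j,v_j)_j$, with $a_j\in\mathbb R$ and $v_j$ tangent to the sphere at $z_j$, put

$$|q|_\infty=\max_j\max\{|a_j|,|v_j|\},\qquad Q_n^q(f)=\sum_jw_j(1+a_j)f(\exp_{z_j}(v_j/n)).$$

As functionals on $(\mathbb P_n^H,\|\cdot\|)$, write $Q_n^q=Q_n+Lq+\mathcal R(q)$, where

$$(Lq)(f)=\sum_jw_j\big(a_jf(z_j)+n^{-1}v_j\cdot\nabla f(z_j)\big).$$

By Taylor's formula, Lemma 3.1 and Proposition 3.3(i), the functional $\mathcal R(q)$ has norm at most $C_2|q|_\infty^2$ when $|q|_\infty\le1$. By Proposition 3.3(iii) and the Hahn–Banach theorem, each functional of norm at most $\delta$ equals $Lq$ for some $q$ with $|q|_\infty\le C_1\delta$.

Let $I$ denote integration with respect to $\nu$. Fix $s\in(0,1)$ with $C_1C_2s\le1/2$, and take $n$ so large that $C_1e_n\le s/2$. For $|q|_\infty\le s$, the set

$$\mathcal F(q)=\{q':\ |q'|_\infty\le s,\ \ Lq'=I-Q_n-\mathcal R(q)\}$$

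is nonempty, because $C_1(e_n+C_2s^2)\le s$. It is convex, and $\mathcal F$ has closed graph. Kakutani's fixed point theorem gives $q\in\mathcal F(q)$. Then $Q_n^q=I$ on $\mathbb P_n^H$, and all its weights are positive.

The number of nodes is bounded by (3.3). Since $\varepsilon$ was arbitrary, the first assertion follows. Averaging the rule over $H$ gives the second. $\square$

## 4. Applications

### 4.1. Least squares approximation on the sphere

Let $\mathcal C_+$ be the set of positive continuous functions on $\mathbb S^2$, with the uniform topology. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a subset is dense.

**THEOREM 4.1.** *(i) Let $\rho$ be admissible and $\varepsilon>0$. For all $t\ge t_0(\rho,\varepsilon)$ and all $N\ge(4/3+\varepsilon)(t+1)^2$, problem (1.1) has a solution with $\kappa(G_t(Z,w))=1$.*

*(ii) There is a residual subset of $\mathcal C_+$ such that, for each $\rho$ in it, the optimal value of (1.1) exceeds one whenever $N<(2t+1)^2/3$, and*

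$$\lim_{n\to\infty}\frac{N_\rho(n)}{n^2}=\frac13 .$$

*Proof.* (i) Apply Theorem 3.4 with $n=2t$. The resulting Gram matrix is the identity. To reach exactly $N$ points, repeat a node and split its weight.

(ii) This is the usual dimension count. The functionals on $\mathbb P_n$ given by rules with fewer than $(n+1)^2/3$ nodes form a semialgebraic set of dimension less than $(n+1)^2$. Its closure is therefore nowhere dense in $\mathbb P_n^*$.

The linear map sending $\rho\in C(\mathbb S^2)$ to the functional $f\mapsto\int f\rho\,d\sigma$ is continuous and onto $\mathbb P_n^*$, hence open. So $N_\rho(n)\ge(n+1)^2/3$ on a dense open subset of $\mathcal C_+$. Take the intersection over $n$. Together with (1.3), this gives the limit.

Finally, normalize the weights in (1.1) to have sum one. The feasible set is then compact, and $\lambda_{\min}/\lambda_{\max}$ is continuous on it. An optimal value of one would thus be attained, which requires $N\ge N_\rho(2t)\ge(2t+1)^2/3$. $\square$

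**Remark 4.1.** For $\rho=1$, Theorem 3.4 gives positive rules whose McLaren efficiency is at least $1-o(1)$. They can be chosen with octahedral or icosahedral symmetry, like the computed rules in [1, 7]. The parameter count need not be a lower bound for a particular measure, as the lattice rule on the torus shows. We leave open whether surface measure on the sphere allows a constant below $1/3$.

The antipodal group gives a result on sums of even powers of linear forms; see [11] for background. The bound below is asymptotic to the generic complex Waring rank of ternary forms of degree $2t$ [2].

**COROLLARY 4.2.** *As $t\to\infty$, the form $(x_1^2+x_2^2+x_3^2)^t$ is a sum of at most $(2/3+o(1))t^2$ terms, each the $2t$th power of a real linear form.*

*Proof.* The form is a positive multiple of $\int(x\cdot z)^{2t}\,d\sigma(z)$. Apply Theorem 3.4 with $\rho=1$, $H=\{\pm I\}$ and $n=2t$. $\square$

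### 4.2. The disk and the triangle

The polynomials of total degree at most $n$ in two variables form a space of dimension $(n+1)(n+2)/2$. On the disk and the triangle, product rules use about $n^2/4$ nodes [12], while the parameter count predicts $n^2/6$.

**COROLLARY 4.3.** *Let $K$ be a closed disk or a closed triangle, and let $\varpi$ be a positive continuous function on $K$. As $n\to\infty$, there are positive rules for $\varpi\,dx$, exact for total degree at most $n$, with at most $(1/6+o(1))n^2$ nodes, all in $K$. For a residual set of such $\varpi$, the constant $1/6$ cannot be lowered.*

*Proof.* For the unit disk, use the map $\Pi(z)=(z_1,z_2)$. It sends $|z_3|\,d\sigma$ to a multiple of area measure. Polynomials of degree at most $n$ pull back into $\mathbb P_n^H$, where $H$ is generated by reflection in the equator.

For the triangle, use the barycentric coordinates $\Pi(z)=(z_1^2,z_2^2,z_3^2)$. This map sends $|z_1z_2z_3|\,d\sigma$ to a multiple of area measure. Polynomials of degree at most $n$ pull back into $\mathbb P_{2n}^H$, where $H$ consists of the eight sign changes.

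For $s\le\pi$, these two measures give $B(z,s)$ masses comparable to $s^2(|z_3|+s)$ and $s^2\prod_i(|z_i|+s)$, respectively. Both densities are thus admissible, and they remain so after multiplication by $\varpi\circ\Pi$.

Apply Theorem 3.4 and map the nodes by $\Pi$. The leading terms of the node counts are $n^2/(3\cdot2)$ and $(2n)^2/(3\cdot8)$, both equal to $n^2/6$. The last assertion follows from the dimension count in Theorem 4.1. $\square$
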